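\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{SPSA with a constant sensitivity parameter:\\ prescribed dynamics in codimension two\\ for smooth convex objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ramaswamy and Bhatnagar analyzed gradient descent with non-diminishing errors and applied their analysis to simultaneous perturbation stochastic approximation (SPSA) with a constant sensitivity parameter $c$. The iterates are bounded, and their limit set is connected and approaches the minimum set as $c\to0$. We prove a converse in dimension $d\ge3$, for Bernoulli perturbations and a class of other finitely supported laws. On almost any subspace of codimension two, prescribe a smooth family of vector fields $F_c$, $0<c\le1$, with $F_c(u)=-u$ outside a neighborhood of a given ball. The neighborhood must shrink to the ball as $c\to0$, and the ball may be a point. We construct one smooth convex function, with this ball as its minimum set, on which for every $c$ the iterates almost surely track a positive (possibly very small) multiple of $F_c$. The construction prescribes the mean field exactly, and for $d\ge4$ we show that this cannot always be done in codimension one. It follows that the limiting distance to a unique minimizer can be any nonnegative smooth function of $c\in(0,1]$ that tends to zero with $c$. For $d\ge4$ there is a single objective whose limit sets accumulate, as $c\to0$, at every nonempty compact connected subset of its $(d-2)$-dimensional minimum set. The results hold for every starting point and all step-sizes that are square summable but not summable.
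\end{abstract}

\section{Introduction}\label{sec:intro}
Consider the task of minimizing a smooth function $f:\R^d\to\R$ from its values alone. Spall's SPSA \cite{spall} draws a vector $\Delta_n$ of independent symmetric signs at stage $n$ and takes a central difference along it. When the sensitivity parameter is a constant $c>0$, the recursion is
\begin{equation}\label{eq:spsa}
x_{n+1}=x_n-\gamma(n)\,g_c(x_n,\Delta_n),\qquad
g_c(x,z):=\frac{f(x+cz)-f(x-cz)}{2c}\,z .
\end{equation}
Following \cite{RB}, we call it SPSA-C. Its \emph{mean field} is $h_c(x):=E\,g_c(x,\Delta_0)$. The bias $h_c-\nabla f$ is small with $c$, but it does not decay with $n$.

Ramaswamy and Bhatnagar \cite{RB} developed a theory for errors of this kind. Under their assumptions, gradient descent with errors bounded by $\epsilon$ is stable and has a connected, internally chain transitive limit set \cite[Theorem 1]{RB}. For each $\delta>0$, this set lies within distance $\delta$ of the minimum set once $\epsilon<\epsilon(\delta)$ \cite[Theorem 2]{RB}. Their principal application is SPSA-C. They propose to tune $c$ once, before the run, and they expect the final distance to the minimizer to increase with $c$ \cite[Sections 4.2 and 5.1]{RB}.

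If an adversary chooses the errors, there is little hope of a stronger conclusion. The errors of SPSA-C are much more constrained, because the one function $f$ generates them at every point and for every $c$. When $f$ is also smooth and convex, one might hope for a rate in $c$, for monotonicity in $c$, or for a limit set that settles down as $c\to0$. We show that none of these holds in general. \emph{On a subspace of codimension two, the dynamics of SPSA-C near the minimum set can be prescribed, up to speed, for all $c\in(0,1]$ at once.}

The reason is geometric. Let $U$ be a generic subspace of codimension two. A probe point $u+cz$, with $u\in U$ and $z$ a sign vector, determines $u$, $c$ and $z$. So the differences that SPSA-C observes from $U$ can be assigned independently of one another. We then obtain convexity by adding a term that has equal values at $u+cz$ and $u-cz$, and therefore cancels from all these differences.

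\subsection{Our contributions}
The statements below hold for Bernoulli perturbations, and more generally under the assumptions of Section~\ref{sec:assumptions}. The subspace $U$ is almost any subspace of codimension two. All objectives that we construct are $C^\infty$ and convex, have a Lipschitz gradient, and satisfy assumptions (A1), (A3) and (A4) of \cite{RB}.

\medskip\noindent
\textbf{(1)} Let $d\ge3$. Take a smooth family $F_c$ of vector fields on $U$, equal to $-u$ outside neighborhoods that shrink to a given ball as $c\to0$. One objective, minimized exactly on that ball, makes SPSA-C track a positive multiple of $F_c$ for every $c\in(0,1]$ (Theorem~\ref{thm:main}). We give no lower bound on the multiple.

\noindent
\textbf{(2)} For $d\ge3$, a smooth curve $p:(0,1]\to U$ gives the almost sure limits $p(c)$ of SPSA-C, on an admissible objective (Section~\ref{sec:defs}) with that minimum set, if and only if $p(c)$ approaches the minimum set as $c\to0$ (Corollary~\ref{cor:points}). Thus Theorem 2 of \cite{RB} is the only restriction on such curves.

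\noindent
\textbf{(3)} For $d\ge4$, the almost sure limit set can be a closed curve for every $c\in(0,1]$ (Theorem~\ref{thm:curves}). On one objective, minimized on a $(d-2)$-dimensional ball, these curves accumulate as $c\to0$ at every nonempty compact connected set of minimizers (Corollary~\ref{cor:continua}).

\noindent
\textbf{(4)} For $d\ge4$, the exact prescription of the mean field that underlies (1) fails on every hyperplane, even if convexity and smoothness are dropped (Theorem~\ref{thm:codim}).

\section{Definitions used in this paper}\label{sec:defs}
\noindent
\textbf{\textit{[Smooth map]}} Smooth means $C^\infty$. A smooth family indexed by $c\in(0,1]$ is jointly smooth up to $c=1$, so it extends smoothly to $c\in(0,\infty)$. Nothing is assumed about its derivatives as $c\to0$. We write $\nm{b}_{C^k}$ for the supremum of the operator norms of the derivatives of $b$ of orders $0,\dots,k$.

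\noindent
\textbf{\textit{[Admissible function]}} A smooth convex $f:\R^d\to\R$ is admissible if $\nabla f(x)-x$ is bounded and each derivative of $f$ of order at least two is bounded. Its minimum set $\M$ is nonempty, compact and convex.

\noindent
\textbf{\textit{[Limit set, continuum]}} The limit set of a sequence is the set of its accumulation points. A continuum is a nonempty compact connected set. The Hausdorff distance is denoted by $d_H$.

\noindent
\textbf{\textit{[Invariant set]}} A set $L$ is invariant for a flow $\varphi$ if $\varphi_t(L)=L$ for all $t\in\R$.

\noindent
\textbf{\textit{[Internally chain transitive set]}} This is a compact invariant set $L$ with the following property. For all $x,x'\in L$ and $\delta,T>0$ there are points $x=y_0,\dots,y_k=x'$ of $L$, $k\ge1$, and times $T_i\ge T$ with $\nm{\varphi_{T_i}(y_i)-y_{i+1}}<\delta$. Such a set is connected.

\noindent
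\textbf{\textit{[Tracking]}} Let $t_n:=\sum_{i<n}\gamma(i)$. Let $F$ be a Lipschitz vector field on a subspace $U\subseteq\R^d$, with flow $\varphi$, and let $x^U$ denote the orthogonal projection of $x$ onto $U$. The sequence $\{x_n\}$ tracks $F$ if for every $T>0$
\[
\lim_{n\to\infty}\ \max_{j:\ t_n\le t_j\le t_n+T}\nm{x_j-\varphi_{t_j-t_n}(x_n^U)}=0 .
\]
In particular $\dist(x_n,U)\to0$.

\noindent
\textbf{\textit{[Radius function, confined family]}} Fix a subspace $U$ and $R\ge0$, and put $\M_R:=\{u\in U:\nm u\le R\}$. A radius function is a bounded function $r:(0,1]\to[R,\infty)$ with $r(c)\to R$ as $c\to0$. A smooth family $F_c$ of vector fields on $U$ is confined by $r$ if $F_c(u)=-u$ whenever $\nm u\ge r(c)$.

\medskip
We use four standard results.
\begin{itemize}
\item[\textbf{(R1)}] \cite{RS} Let $W_n\ge0$ be adapted to $\{\F_n\}$, with $E[W_{n+1}\mid\F_n]\le(1+a_n)W_n+a_n$ for summable constants $a_n\ge0$. Then $W_n$ has a finite limit almost surely.
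\item[\textbf{(R2)}] \cite[Proposition 4.1, Theorem 5.7]{benaim} Let $h$ be Lipschitz on $\R^d$, and let $x_{n+1}=x_n-\gamma(n)(h(x_n)+M_{n+1})$ with $0<\gamma(n)\to0$ and $\sum\gamma(n)=\infty$. If $\{x_n\}$ is bounded and $\sum\gamma(n)M_{n+1}$ converges, then $\{x_n\}$ tracks $-h$ and its limit set is internally chain transitive for $-h$.
\item[\textbf{(R3)}] \cite[Proposition 6.4]{benaim} Let $\Lambda$ be a compact invariant set. Suppose a continuous function takes finitely many values on $\Lambda$ and strictly decreases along all orbits outside $\Lambda$. Then $\Lambda$ contains every internally chain transitive set.
\item[\textbf{(R4)}] (See \cite{MV}.) Let $O$ be a connected open subset of $\R^m$, $m\ge2$. Any $k$ distinct points of $O$ can be carried to any other $k$ distinct points by a smooth isotopy that starts at the identity and has compact support in $O$. Indeed, the group generated by the flows of compactly supported fields has open orbits in the connected space of such $k$-tuples.
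\end{itemize}

\section{Assumptions and comparison to previous literature}
\subsection{Assumptions}\label{sec:assumptions}
We study (\ref{eq:spsa}) with $d\ge3$ and an arbitrary starting point $x_0\in\R^d$. Let $\F_n$ be generated by $\Delta_0,\dots,\Delta_{n-1}$.
\begin{itemize}
\item[\textbf{(B1)}] The step-sizes are deterministic and positive, with $\sum_n\gamma(n)=\infty$ and $\sum_n\gamma(n)^2<\infty$.
\item[\textbf{(B2)}] The $\Delta_n$ are i.i.d.\ on a finite set $\Z=-\Z\subset\R^d\setminus\{0\}$, with probabilities $p_z=p_{-z}>0$ and $E\,\Delta_0\Delta_0^T=I$. Two distinct elements of $\Z$ are parallel only if they are opposite.
\item[\textbf{(B3)}] $\R^d=U\oplus V$ is an orthogonal splitting with $\dim V=2$. The projections onto $V$ of any two non-parallel elements of $\Z$ are linearly independent.
\end{itemize}
Almost every plane $V$ satisfies (B3), since each pair in $\Z$ excludes only the zeros of a nonzero polynomial in a basis of $V$. The last assumption is needed only for Theorem~\ref{thm:curves} and its consequences.
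\begin{itemize}
\item[\textbf{(B4)}] For every $z\in\Z$, the set $\Z\setminus\{z,-z\}$ spans $\R^d$.
\end{itemize}
Bernoulli perturbations satisfy (B2). They satisfy (B4) because, for $d\ge3$, the $d$ sign vectors that differ from $z$ in exactly one place are linearly independent. Another example is any finitely supported symmetric law on the sphere of radius $\sqrt d$ that matches the moments of the uniform law up to order four or more. If (B4) failed for such a law, a polynomial $\ip{q}{x}^2\ip{q'}{x}^2$ with $q,q'\ne0$ would vanish on $\Z$, although its spherical mean is positive.

For an admissible $f$, the limit map at infinity in \cite{RB} is $G_\infty(x)=\{x\}$, and (A1), (A3) and (A4) of that paper hold. The first lemma recovers the conclusions of \cite{RB} in our setting. We include a proof because $g_c-\nabla f$ has a martingale part in addition to its small bias.

\begin{lemma}\label{lem:basic}
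Assume (B1) and (B2), and let $f$ be admissible. There is a constant $C_f$ such that, for each $c>0$, the following hold almost surely.
\begin{itemize}
\item[(i)] The iterates are bounded and track $-h_c$. Their limit set $L(c)$ is internally chain transitive for $-h_c$.
\item[(ii)] $L(c)$ lies within distance $\delta_f(c)$ of $\M$, where
\[
\delta_f(c):=\sup\{\dist(x,\M):\ f(x)-\min f\le C_fc^2\dist(x,\M)\}.
\]
\end{itemize}
Moreover, $\delta_f(c)\to0$ as $c\to0$.
\end{lemma}
\begin{proof}
We have
\begin{equation}\label{eq:integral}
g_c(x,z)=\frac12\int_{-1}^1\ip{\nabla f(x+\theta cz)}{z}\,z\,d\theta .
\end{equation}
So $g_c(\cdot,z)$ is Lipschitz. Taylor's formula and $E\,\Delta_0\Delta_0^T=I$ give $\nm{h_c-\nabla f}\le C_fc^2$. Hence $h_c(x)-x$ is bounded, and $\ip{x}{h_c(x)}\ge0$ outside some ball centered at the origin.

Let $W$ be the squared distance to that ball. Its gradient is Lipschitz and $\ip{\nabla W}{h_c}\ge0$, so
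\[
E[W(x_{n+1})\mid\F_n]\le W(x_n)+C\gamma(n)^2(1+W(x_n)).
\]
By (R1) the iterates are bounded almost surely. The martingale $\sum\gamma(n)(g_c(x_n,\Delta_n)-h_c(x_n))$ then has finite predictable quadratic variation, so it converges. Now (R2) gives (i).

Let $x$ maximize $\dist(\cdot,\M)$ on $L(c)$, and let $\bar x$ be its projection onto $\M$. The function $\dist(\cdot,\M)^2$ is $C^1$ and the whole orbit of $x$ lies in $L(c)$. Therefore $\ip{x-\bar x}{h_c(x)}=0$. By convexity,
\[
f(x)-\min f\le\ip{x-\bar x}{\nabla f(x)}\le C_fc^2\nm{x-\bar x},
\]
which proves (ii).

Finally, fix $\delta>0$. By convexity, the infimum of $(f-\min f)/\dist(\cdot,\M)$ over $\{\dist(\cdot,\M)\ge\delta\}$ equals its infimum over the compact set $\{\dist(\cdot,\M)=\delta\}$. This is positive, so $\delta_f(c)\le\delta$ for small $c$.
\end{proof}

\subsection{Relevance of our results}
\noindent
\textbf{(1)} Theorem 2 of \cite{RB} has quantitative forms for special objectives. For bounded iterates, Tadi\'c and Doucet \cite{TD} bound the limiting distance to the critical set by a power of the bias when $f$ is real-analytic. Bolte, Le, Moulines and Pauwels \cite{BLMP} prove such a bound for a class of semialgebraic functions. For general smooth convex functions and freely chosen errors, a constant error at a very flat minimum shows that there is no rate. That example says nothing about SPSA-C, whose errors are determined by $f$. Corollary~\ref{cor:points} concerns these errors, and it prescribes the whole dependence of the limit on $c$.

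\noindent
\textbf{(2)} For spherical or Gaussian perturbations, $h_c$ is the gradient of an average of translates of $f$ \cite{FKM,NS}. It then has no nonconstant periodic orbit. Zhang et al.\ \cite{zhang} use this structure to show that, on sufficiently smooth convex functions, the Gaussian method approximately minimizes the trace of the Hessian among minimizers. The closest earlier observation to ours is by Ohzeki \cite{ohzeki}, who computes the Fourier multiplier of the Bernoulli mean field and shows that this field need not be a gradient. Theorem~\ref{thm:main} shows how far from a gradient it can be under convexity. The theorem also covers finite laws on the sphere that match any given number of moments of the uniform law.

\noindent
\textbf{(3)} Bena\"im and Hirsch \cite{BH} proved a converse to the limit set theorem, in which the perturbed trajectory may be chosen freely. Here the algorithm is fixed, and only $f$ is chosen. Placing arbitrary dynamics on an attracting invariant set of a structured system is an idea of Smale \cite{smale}, who did so for competing species. Bolte and Pauwels \cite{BP} give smooth convex counterexamples for several other optimization methods. The use of separate scales for separate targets in Corollary~\ref{cor:continua} is in the spirit of Marcinkiewicz's universal primitives \cite{marc}.

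\begin{remark}\label{rem:flat}
Suppose $f-\min f\ge\mu\dist(\cdot,\M)^k$ near $\M$, with $\mu>0$ and $k>1$. Then Lemma~\ref{lem:basic} gives $\delta_f(c)=O(c^{2/(k-1)})$. A converse that allows arbitrarily slow approach to $\M$ must therefore use functions with no such growth. Our functions are infinitely flat along $U$ at their minimizers, and the motion that we prescribe may be extremely slow. All our statements concern $n\to\infty$ with $c$ fixed.
\end{remark}

\section{Construction of the objective and proof of convergence}\label{sec:proof}
Assume (B1)--(B3). Fix $R\ge0$ and a smooth family $F_c$ on $U$ confined by a radius function $r$. Extend the family smoothly to all $c>0$. We write $x=u+v$ with $u\in U$ and $v\in V$.

Choose numbers $\pi_z$ such that
\begin{equation}\label{eq:pi}
\pi_{-z}=-\pi_z,\qquad \sum_{z\in\Z}p_z\pi_z\,z=0 .
\end{equation}
The choice $\pi_z=0$ suffices for Theorem~\ref{thm:main}. If (B4) holds, then for each $z$ some solution of (\ref{eq:pi}) has $\pi_z\ne0$. In that case we take a generic linear combination of these solutions, so that no $\pi_z$ vanishes. These numbers will supply the noise that drives the iterates away from unstable equilibria.

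By (B2) and (B3), the points $z^V/\nm{z^V}$, $z\in\Z$, are distinct points of the unit circle of $V$. Interpolate smoothly on this circle, take even or odd parts, and extend by positive homogeneity of degree one. This gives an even function $N:V\to\R$, positive away from $0$, and odd maps $\sigma:V\to U$ and $\pi:V\to\R$, all smooth away from $0$, with
\[
N(z^V)=1,\qquad\sigma(z^V)=z^U,\qquad\pi(z^V)=\pi_z\qquad(z\in\Z).
\]
We attach to $x=u+v$ the quantities
\[
s:=N(v),\qquad y:=u-\sigma(v).
\]
They recover the sensitivity parameter and the base point of a probe. For $u_0\in U$,
\begin{equation}\label{eq:decode}
x=u_0\pm cz\quad\Longrightarrow\quad s=c,\quad y=u_0,\quad\sigma(v)=\pm cz^U,\quad\pi(v)=\pm c\pi_z .
\end{equation}
Fix $B\ge1$ with $\nm z\le B$ on $\Z$ and $\nm{\sigma}\le BN$ on $V$. Put $\kappa:=\min_zp_z/(2B)$.

We may enlarge $r$, and we do so to make it smooth and increasing on $(0,\infty)$, with
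\begin{equation}\label{eq:r}
r(c)\ge R+B^2c,\qquad \lim_{c\to0}r(c)=R .
\end{equation}
For instance, let $r_0(c):=\sup_{c'\le\min(c,1)}r(c')$, average $r_0(\theta c)$ against a smooth probability density supported in $\theta\in[1,2]$, and add $B^2c$. Set
\[
\bar r(s):=r(s)+(B+1)s,\qquad R_1:=\bar r(2),\qquad R_2:=R_1+1+3B .
\]
Let $\vartheta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $s>0$ define
\[
\xi(y):=\vartheta\Big(\frac{\nm y}{R_2}\Big),\quad
\zeta(y,s):=\vartheta(s)\,\vartheta\Big(1+\frac{\nm y-r(s)}{s}\Big),\quad
\nu(v):=e^{-1/s}\vartheta(s-1),
\]
and let $\nu(0):=0$. Then $\zeta=1$ when $s\le1$ and $\nm y\le r(s)$. Also,
\begin{equation}\label{eq:support}
\zeta(y,s)\ne0\quad\Longrightarrow\quad s<2\ \text{ and }\ \nm y,\nm u\le\bar r(s)\le R_1 .
\end{equation}

The objective is
\begin{equation}\label{eq:f}
f(x):=\tfrac12\nm v^2+\psi(u)+\phi(x),\qquad \phi:=\eta\,\nu^2\,(a+b),
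\end{equation}
where $\eta>0$ is a small constant, $a(x):=\xi(y)\nm y^2$, and $b$ is given for $0<s<2$ by
\begin{equation}\label{eq:b}
\eta\,\nu^2\,b=\lambda(s)\,\xi(y)\big[\pi(v)-\ip{\sigma(v)}{F_s(y)}\big]+\zeta(y,s)\big[\psi(y)-\psi(u)\big].
\end{equation}
Elsewhere $b:=0$. The function $\psi$ fixes the minimum set, and $a$ provides convexity. The first term of (\ref{eq:b}) encodes the prescribed fields. The second term cancels the effect of $\psi$ on the differences near the minimum set. We now choose $\lambda$ and $\psi$.

\begin{lemma}\label{lem:smooth}
For every $\eta>0$ there are smooth functions $\lambda$ and $\chi$ on $\R$ such that, with $\psi(u):=\chi(\nm u^2)$:
\begin{itemize}
\item[(i)] $\lambda>0$ on $(0,1]$;
\item[(ii)] $\chi$ is convex, vanishes on $(-\infty,R^2]$, is strictly increasing on $[R^2,\infty)$, and has slope $1/2$ on $[(R_1+1)^2,\infty)$;
\item[(iii)] $b$ is smooth on $\R^d$, has compact support, and satisfies $\nm b_{C^2}\le1$.
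\end{itemize}
\end{lemma}
\begin{proof}
Take smooth functions $\lambda_j\ge0$, $j\ge1$, with compact supports in $(0,2)$, such that the sets $\{\lambda_j>0\}$ cover $(0,2)$. Take functions $\alpha_j\ge0$ with the same properties for the interval $(R^2,(R_1+1)^2)$. Let $\chi_j$ vanish on $(-\infty,R^2]$ and satisfy $\chi_j''=\alpha_j$. Put $\psi_j(u):=\chi_j(\nm u^2)$, and define $b_j$ as $b$ was defined, with $(\lambda_j,\psi_j)$ in place of $(\lambda,\psi)$.

The function $\psi_j$ vanishes on a ball of radius larger than $R$, and $\bar r(s)\to R$ as $s\to0$. By (\ref{eq:support}), $b_j$ therefore vanishes for all small $s$. Since $\nu>0$ for $0<s\le2$, each $b_j$ is smooth on $\R^d$. All $b_j$ are supported in one compact set. Choose $\ell_j>0$ with
\[
\ell_j\Big(\nm{b_j}_{C^{j+1}}+\nm{\lambda_j}_{C^j}+\nm{\alpha_j}_{C^j}+\int\alpha_j\Big)\le2^{-j-1}.
\]
The series $\lambda:=\sum\ell_j\lambda_j$, $\alpha:=\sum\ell_j\alpha_j$ and $\sum\ell_jb_j$ converge uniformly with all derivatives, and $\int\alpha\le1/2$.

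Let $\alpha_0$ be a smooth probability density supported in $[R_1^2,(R_1+1)^2]$. Let $\chi$ vanish on $(-\infty,R^2]$ and satisfy $\chi''=\alpha+(\frac12-\int\alpha)\alpha_0$. Then (i) and (ii) hold. On the ball of radius $R_1$ we have $\psi=\sum\ell_j\psi_j$. By (\ref{eq:support}) and the linearity of (\ref{eq:b}) in $(\lambda,\psi)$, we get $b=\sum\ell_jb_j$. This gives (iii).
\end{proof}

\begin{lemma}\label{lem:convex}
If $\eta$ is small enough, then $f$ is admissible, its minimum set is $\M_R$, and
\begin{equation}\label{eq:normal}
\nm{h_c(u+v)-h_c(u)-v}\le\frac\kappa8\nm v\qquad(u\in U,\ v\in V,\ c>0).
\end{equation}
\end{lemma}
\begin{proof}
The derivatives of order $j$ of $N$ and $\sigma$ are $O(\nm v^{1-j})$. Because of the factor $e^{-1/s}$, the functions $\nu$ and $\nu^2a$ are smooth and vanish to infinite order at $v=0$. So $\phi$ is smooth, has compact support, and vanishes on $U$ together with its gradient.

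For $0<s\le3$, the quantities $a$, $Da$, $a_{uu}$ and $a_{uv}$ are bounded, and $a_{vv}=O(1/s)$. Also $0\le\nu\le1$, $\nu^2/s$ is bounded, and $\nm b_{C^2}\le1$. Hence
\begin{equation}\label{eq:K}
\nm{D^2\phi}\le K\eta,\qquad\nm{\phi_{uv}}\le K\eta\,\nu
\end{equation}
on $\R^d$, with a constant $K\ge1$ that depends only on $a$ and $\nu$. In particular $K$ does not depend on $\eta$, $\lambda$ or $\psi$. Fix $\eta$ with $K^2\eta\le1/2$ and $B^2K\eta\le\kappa/8$.

By (\ref{eq:K}), $f_{vv}\succeq I/2$. We claim that $f_{uu}\succeq\eta\nu^2I$. The function $\psi$ is convex, so the claim holds where $\nu=0$. Now let $0<s<3$. If $\nm y\le R_2$, then $a_{uu}=2I$ and $b_{uu}\succeq-I$, which gives the claim. If $\nm y>R_2$, then $\nm u>R_1+1$, so $D^2\psi(u)=I$ and $f_{uu}\succeq I/2\succeq\eta\nu^2I$.

For $u'\in U$ and $v'\in V$ it follows that
\[
D^2f(x)[u'+v',u'+v']\ge\eta\nu^2\nm{u'}^2-2K\eta\nu\nm{u'}\nm{v'}+\tfrac12\nm{v'}^2\ge0,
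\]
since $K^2\eta\le1/2$. So $f$ is convex. It is admissible because $\phi$ has compact support and $\nabla\psi(u)=u$ for $\nm u\ge R_1+1$. By (\ref{eq:K}), $|\phi|\le\nm v^2/4$. Thus $f\ge\psi(u)+\nm v^2/4$, while $f=\psi$ on $U$. The minimum set is therefore $\M_R$.

The mean field is linear in the objective. The term $\frac12\nm v^2$ contributes exactly $v$. The contribution of $\psi$ does not depend on $v$. By (\ref{eq:integral}) and (\ref{eq:K}), the contribution of $\phi$ is Lipschitz with constant $B^2K\eta$. This proves (\ref{eq:normal}).
\end{proof}

We fix such an $\eta$, and compute what the algorithm observes from $U$.

\begin{lemma}\label{lem:field}
Let $0<c\le1$ and $u\in U$. If $\nm u\le r(c)$, then
\begin{equation}\label{eq:exact}
g_c(u,z)=\lambda(c)\big(\pi_z-\ip{z}{F_c(u)}\big)z,\qquad h_c(u)=-\lambda(c)F_c(u).
\end{equation}
If $\nm u>r(c)$, then
\begin{equation}\label{eq:angle}
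\ip{u/\nm u}{h_c(u)}\ge\kappa\nm{h_c(u)}>0 .
\end{equation}
\end{lemma}
\begin{proof}
Put $D_z:=\big(\psi(u+cz^U)-\psi(u-cz^U)\big)/(2c)$. By (\ref{eq:decode}), each of the terms $\frac12\nm v^2$, $\eta\nu^2a$ and $\zeta(y,s)\psi(y)$ of $f$ has the same value at $u+cz$ and at $u-cz$. The remaining terms give
\[
g_c(u,z)=\lambda(c)\xi(u)\big(\pi_z-\ip{z}{F_c(u)}\big)z+(1-\zeta(u,c))D_z\,z .
\]
By (\ref{eq:pi}) and (B2), the average over $z$ is
\begin{equation}\label{eq:hU}
h_c(u)=-\lambda(c)\xi(u)F_c(u)+(1-\zeta(u,c))\,k,\qquad k:=\sum_zp_zD_z\,z .
\end{equation}
For $\nm u\le r(c)$ we have $\xi=\zeta=1$, and (\ref{eq:exact}) follows.

Now let $\nm u>r(c)$, and put $m_z:=|\ip uz|$. The number $2c|D_z|$ is the increment of $\chi$ over the interval $I_z$ with center $\nm u^2+c^2\nm{z^U}^2$ and radius $2cm_z$. Moreover $D_z\ip uz\ge0$. Since $\sum p_zm_z^2=\nm u^2$, some $z^*$ has $m_{z^*}\ge\nm u$. The interval $I_{z^*}$ is nondegenerate and its center exceeds $R^2$, so $D_{z^*}\ne0$.

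Suppose $m_z<\nm u/2$. The centers of $I_z$ and $I_{z^*}$ differ by at most $c^2B^2$, which is at most $c\nm u$ by (\ref{eq:r}). The radius of $I_{z^*}$ exceeds that of $I_z$ by at least $c\nm u$. So $I_z\subseteq I_{z^*}$ and $|D_z|\le|D_{z^*}|$. Hence $\max_z|D_z|$ is attained at some $z$ with $m_z\ge\nm u/2$. Therefore
\[
\ip{u/\nm u}{k}=\sum_zp_z|D_z|\frac{m_z}{\nm u}\ge\frac12\min_zp_z\max_z|D_z|\ge\kappa\nm k,
\]
and the left side is positive.

Since $F_c(u)=-u$, equation (\ref{eq:hU}) expresses $h_c(u)$ as a combination of $u$ and $k$ with nonnegative coefficients. These are not both zero, because $\xi(u)=1$ if $\nm u\le R_1$ and $\zeta(u,c)=0$ otherwise. As $\kappa\le1$, (\ref{eq:angle}) follows.
\end{proof}

\begin{lemma}\label{lem:invariant}
For $0<c\le1$, every compact invariant set of $\dot x=-h_c(x)$ is contained in $A_c:=\{u\in U:\nm u\le r(c)\}$.
\end{lemma}
\begin{proof}
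Let $W(x):=(\nm u-r(c))^++\frac\kappa2\nm v$, which vanishes exactly on $A_c$. Write $\mathbf 1$ for the indicator of $\{\nm u>r(c)\}$. Along a solution, both terms of $W$ are locally Lipschitz in time, and the derivative of each vanishes almost everywhere on its zero set. By (\ref{eq:exact}), $h_c(u)$ has no $V$-component when $\mathbf 1=0$. Using (\ref{eq:normal}) and (\ref{eq:angle}), we get for almost every time
\begin{align*}
\frac d{dt}(\nm u-r(c))^+&\le-\kappa\nm{h_c(u)}\mathbf 1+\frac\kappa8\nm v,\\
\frac d{dt}\nm v&\le\nm{h_c(u)}\mathbf 1-\frac78\nm v .
\end{align*}
Thus $\dot W\le-\frac\kappa2\nm{h_c(u)}\mathbf 1-\frac\kappa4\nm v$, and $W$ strictly decreases while it is positive. If $W$ had a positive maximum on a compact invariant set, it would be larger on the backward orbit of a maximizer. That orbit lies in the set, which is a contradiction.
\end{proof}

The last lemma excludes convergence to saddles. Results of this type are due to Pemantle \cite{pemantle} and to Brandi\`ere and Duflo \cite{BD}. We give a direct proof, by coupling and the usual invariant cone argument, that covers all step-sizes in (B1).

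\begin{lemma}\label{lem:saddle}
Let $h_c(x^*)=0$. Suppose $J:=-Dh_c(x^*)$ has no eigenvalue on the imaginary axis and at least one with positive real part. If the vectors $g_c(x^*,z)$, $z\in\Z$, span $\R^d$, then $P(x_n\to x^*)=0$.
\end{lemma}
\begin{proof}
We omit the subscript $c$. Let $\ell$ be a common Lipschitz constant of the maps $g(\cdot,z)$. Let $E^+$ and $E^-$ be the unstable and stable subspaces of $J$. They carry positive definite quadratic forms $Q^+$ and $Q^-$ whose derivatives along $\dot w=Jw$ are positive definite and negative definite, respectively.

The vectors $g(x^*,z)$ have mean zero and span $\R^d$, so their differences span $\R^d$. Choose $z,z'$ with $w^*:=g(x^*,z)-g(x^*,z')\notin E^-$. For small $\theta>0$, the form $Q(w):=Q^+(w^+)-\theta Q^-(w^-)$ has $Q(w^*)>0$. It also satisfies $DQ(w)Jw\ge2\mu\nm w^2$ for some $\mu>0$. Put $\rho(w):=Q(w)/\nm w^2$, and choose $\rho_0>0$ with $3\rho_0<\rho(w^*)$ and $6\ell\rho_0\le\mu$.

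Take a ball $O$ around $x^*$ so small that, for distinct $x,x'\in O$, with $w:=x-x'$ and $m:=h(x')-h(x)$,
\begin{equation}\label{eq:cone}
DQ(w)m\ge\mu\nm w^2,\qquad \rho\big(g(x,z)-g(x,z')\big)\ge3\rho_0 .
\end{equation}
Then $D\rho(w)m\ge\mu-2\ell|\rho(w)|$. So, with $\mu':=\mu/\max\rho$,
\begin{equation}\label{eq:drifts}
D\rho(w)m\ge0\ \text{ if }0\le\rho(w)\le3\rho_0,\qquad
D(\log Q)(w)m\ge\mu'\ \text{ if }\rho(w)>0 .
\end{equation}

\emph{Step 1: two coupled runs.} Start two runs at a large time $n$ from points whose difference $w_n$ satisfies $\rho(w_n)\ge3\rho_0$, and drive them by the same perturbations. We show that both stay in $O$ forever with probability at most $C\sum_{j\ge n}\gamma(j)^2$, where $C$ does not depend on $n$ or on the starting points.

The differences satisfy $\nm{w_{j+1}-w_j}\le\ell\gamma(j)\nm{w_j}$. For large $n$ they never vanish, and $\rho$ varies by at most $\rho_0/2$ on each segment $[w_j,w_{j+1}]$. Let $\tau$ be the first $j\ge n$ at which one run is outside $O$ or $\rho(w_j)<\rho_0$. Let $H$ be either $\rho$ or $\log Q$. On the cone $\{\rho\ge\rho_0/2\}$ we have $DH=O(\nm w^{-1})$ and $D^2H=O(\nm w^{-2})$. So for $n\le j<\tau$,
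\[
H(w_{j+1})-H(w_j)=\gamma(j)DH(w_j)m_j+\gamma(j)M^H_{j+1}+O(\gamma(j)^2),
\]
where $m_j$ is the vector $m$ for the two runs at time $j$, and the $M^H_{j+1}$ are uniformly bounded martingale differences. Apply Doob's inequality to the two martingales stopped at $\tau$. Outside an event of probability at most $C\sum_{j\ge n}\gamma(j)^2$, the last two terms sum to at most $\rho_0$ in absolute value over every interval of indices in $[n,\tau)$, for both choices of $H$.

Suppose this bound holds and both runs stay in $O$. If $\tau<\infty$, let $i<\tau$ be the last index with $\rho(w_i)\ge3\rho_0$. Then $\rho(w_{i+1})\ge\frac52\rho_0$, and (\ref{eq:drifts}) gives $\rho(w_\tau)\ge\frac32\rho_0$. This contradicts the definition of $\tau$. If $\tau=\infty$, then (\ref{eq:drifts}) and $\sum\gamma(j)=\infty$ give $Q(w_j)\to\infty$. This is impossible because $O$ is bounded.

\emph{Step 2: resampling one perturbation.} Let $S_n$ be the event that $x_j\in O$ for all $j\ge n$. Replace $\Delta_n$ by an independent copy $\Delta_n'$, keep all other perturbations, and let $S_n'$ be the same event for the new run. Given $\F_n$ and $\{\Delta_j\}_{j>n}$, the two events are independent and equally likely. By Jensen's inequality,
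\[
P(S_n\mid\F_n)^2\le P(S_n\cap S_n'\mid\F_n).
\]
Both sides vanish if $x_n\notin O$. If $x_n\in O$ and $(\Delta_n,\Delta_n')=(z,z')$, then (\ref{eq:cone}) shows that Step 1 applies from time $n+1$. So the right side is at most $1-p_zp_{z'}/2$ for large $n$.

For fixed $k$ and $n\ge k$ we have $S_k\subseteq S_n$. Hence $P(S_k\mid\F_n)$ is eventually bounded away from $1$. By L\'evy's zero-one law it converges almost surely to the indicator of $S_k$, so $P(S_k)=0$. Convergence to $x^*$ implies $S_k$ for some $k$, and the lemma follows.
\end{proof}

\subsection{Main results}
In the first two theorems, $f$ does not depend on $c$, on the starting point or on the step-sizes. The exceptional null set may depend on them.

\begin{theorem}\label{thm:main}
Let $d\ge3$ and $R\ge0$, and assume (B1)--(B3). Let $F_c$, $0<c\le1$, be a smooth family of vector fields on $U$, confined by a radius function $r$. There are an admissible $f$ with minimum set $\M_R$ and a smooth function $\lambda:(0,1]\to(0,\infty)$ such that, for every $c\in(0,1]$:
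\begin{itemize}
\item[(a)] $h_c(u)=-\lambda(c)F_c(u)$ for all $u\in U$ with $\nm u\le r(c)$;
\item[(b)] from every starting point, the iterates (\ref{eq:spsa}) are almost surely bounded and track $\lambda(c)F_c$, and their limit set is an internally chain transitive set of $F_c$.
\end{itemize}
\end{theorem}
\begin{proof}
Take $f$ from (\ref{eq:f}). Lemma~\ref{lem:convex} gives admissibility and the minimum set. Lemma~\ref{lem:field} gives (a) for the enlarged radius function, hence for the original one.

By Lemmas~\ref{lem:basic} and \ref{lem:invariant}, the iterates are bounded, track $-h_c$, and have an internally chain transitive limit set inside $A_c$. On the boundary of $A_c$ in $U$ we have $F_c(u)=-u$. So $A_c$ is forward invariant, and the forward flows of $-h_c$ and $\lambda(c)F_c$ agree on it. Let $\bar x_n$ be the point of $A_c$ nearest to $x_n$. Both $x_n-\bar x_n$ and $x_n^U-\bar x_n$ tend to zero. Both fields are Lipschitz, so by Gronwall's inequality the orbit of $-h_c$ from $x_n$ and the orbit of $\lambda(c)F_c$ from $x_n^U$ become uniformly close on bounded forward time intervals. This proves (b).
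\end{proof}

Theorem~\ref{thm:main} does not say which internally chain transitive set is reached. For the following families we can identify it. Let $\mathbb S$ be the unit circle of a fixed two-dimensional subspace of $U$.

\begin{theorem}\label{thm:curves}
Let $d\ge4$ and $R\ge0$, and assume (B1)--(B4). Let $r$ be a radius function, and let $\varrho:(0,1]\to(0,\infty)$ be smooth with $2\varrho\le r$. Let $\Phi_c$ be a smooth family of diffeomorphisms of $U$ with $\Phi_c(u)=u$ for $\nm u\ge r(c)$. There is an admissible $f$ with minimum set $\M_R$ such that, for every $c\in(0,1]$ and every starting point,
\[
L(c)=\Phi_c\big(\varrho(c)\,\mathbb S\big)\qquad\text{almost surely.}
\]
\end{theorem}
\begin{proof}
Write $u=(u_1,u_2)$, where $u_1$ lies in the plane of $\mathbb S$ and $u_2$ is orthogonal to it. Let $u_1^\perp$ be the rotation of $u_1$ by a right angle in that plane. Choose a smooth function $\beta$ on $[0,\infty)$ that equals $2$ near $0$, exceeds $1$ on $[0,1)$, is less than $1$ on $(1,\infty)$, and vanishes on $[2,\infty)$. Define
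\[
F^0(u):=-u+\beta(\nm u)\,(u_1+u_1^\perp,\,0).
\]
Since $\dot u_2=-u_2$, every compact invariant set of $F^0$ lies in the plane $u_2=0$. There, $\frac d{dt}\nm u=(\beta(\nm u)-1)\nm u$. So $(\nm u-1)^2$ strictly decreases outside $\{0\}\cup\mathbb S$, and $\mathbb S$ is a periodic orbit. By (R3), connectedness and invariance, the only nonempty internally chain transitive sets are $\{0\}$ and $\mathbb S$. The eigenvalues of $DF^0(0)$ are $1\pm2i$ and, if $d>4$, also $-1$.

Let $F_c$ be the push-forward of $F^0$ under $u\mapsto\Phi_c(\varrho(c)u)$. This is a smooth family confined by $r$. Apply Theorem~\ref{thm:main}, with all $\pi_z\ne0$ in the construction. Almost surely, $L(c)$ is either $\Phi_c(\varrho(c)\mathbb S)$ or the point $x^*:=\Phi_c(0)$.

We have $\nm{x^*}<r(c)$. By (\ref{eq:exact}), $-Dh_c(x^*)$ preserves $U$ and acts on it as $\lambda(c)DF_c(x^*)$, which is similar to $\lambda(c)DF^0(0)$. By (\ref{eq:normal}), the two remaining eigenvalues are within $1/8$ of $-1$. The vectors $g_c(x^*,z)=\lambda(c)\pi_zz$ span $\R^d$. Lemma~\ref{lem:saddle} now excludes $L(c)=\{x^*\}$.
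\end{proof}

Next we show that the codimension in Theorem~\ref{thm:main}(a) cannot be reduced when $d\ge4$. Probes from different points of a hyperplane can coincide, and this leaves too few function values to prescribe the field.

\begin{theorem}\label{thm:codim}
Let $d\ge4$, assume (B2), and let $H$ be any hyperplane through the origin. There is a smooth family $F_c$ of vector fields on $H$, with $F_c(u)=-u$ for $\nm u\ge1$, that has the following property. For no function $f:\R^d\to\R$, no $c_0\in(0,1]$ and no positive function $\lambda$ does $h_c=-\lambda(c)F_c$ hold on the unit ball of $H$ for all $c\le c_0$.
\end{theorem}
\begin{proof}
We use a standard consequence of polynomial growth. Let $T$ be a finite subset of an abelian group that contains the identity and an element of infinite order. Its $n$-fold sumset has more than $n$ and at most $(n+1)^{|T|}$ elements. Hence one of these sumsets, say $X$, satisfies $|X|\ge10$ and $|X+T|\le1.1|X|$.

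Let $q$ be a unit normal to $H$. Apply this fact in the multiplicative group $(0,\infty)$, to the set $T_1$ consisting of $1$, $2$ and the nonzero numbers $|\ip zq|$, $z\in\Z$. We get a finite set $\mathcal C$ with $|\mathcal C|\ge10$ and $|\mathcal C\,T_1|\le1.1|\mathcal C|$. Apply it again in $H$, to $T_2:=\{0\}\cup\{cz^H:c\in\mathcal C,\ z\in\Z\}$. We get a finite set $\mathcal A$ with $|\mathcal A|\ge10$ and $|\mathcal A+T_2|\le1.1|\mathcal A|$.

Consider the probe points $u+cz$ with $u\in\mathcal A$, $c\in\mathcal C$ and $z\in\Z$. Their $H$-components lie in $\mathcal A+T_2$, and their $q$-components lie in $\pm\mathcal C\,T_1\cup\{0\}$. Their number is at most
\[
1.1|\mathcal A|\,(2.2|\mathcal C|+1)\le2.53\,|\mathcal A||\mathcal C| .
\]
The array
\[
\big(-h_c(u)^H/\lambda(c)\big)_{(u,c)\in\mathcal A\times\mathcal C}
\]
is a smooth function of the values of $f$ at these points and of the $|\mathcal C|$ positive numbers $\lambda(c)$. That is at most $2.63|\mathcal A||\mathcal C|$ real parameters. The space of all arrays has dimension $(d-1)|\mathcal A||\mathcal C|\ge3|\mathcal A||\mathcal C|$. So the attainable arrays form a Lebesgue null set.

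The count is unchanged if $\mathcal A$ and $\mathcal C$ are multiplied by the same positive number. Choose $\theta_j\downarrow0$ such that each $\theta_j\mathcal A$ lies in the ball of radius $1/2$ and the sets $\theta_j\mathcal C$ are disjoint subsets of $(0,1)$. On each $\theta_j\mathcal A\times\theta_j\mathcal C$, pick an array that is not attainable. The union of these sets is closed and discrete in $H\times(0,1]$. Adding to $-u$ a locally finite sum of bump functions, supported in $\{\nm u<1\}$, gives a smooth family $F_c(u)$ that takes all the chosen values. Since $\theta_j\mathcal C\subset(0,c_0]$ for large $j$, this family has the stated property.
\end{proof}

\subsection{Choosing the sensitivity parameter}
We return to the question of how the outcome of SPSA-C depends on $c$.

\begin{corollary}\label{cor:points}
Let $d\ge3$ and $R\ge0$, and assume (B1)--(B3). For a smooth curve $p:(0,1]\to U$, the following are equivalent.
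\begin{itemize}
\item[(i)] $\dist(p(c),\M_R)\to0$ as $c\to0$.
\item[(ii)] There is an admissible $f$ with minimum set $\M_R$ such that $x_n\to p(c)$ almost surely, for every $c\in(0,1]$ and every starting point.
\end{itemize}
In particular, let $e:(0,1]\to[0,\infty)$ be smooth with $e(c)\to0$ as $c\to0$. Then some admissible $f$ has the origin as its only minimizer and satisfies $\nm{x_n}\to e(c)$ almost surely for every $c\in(0,1]$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:basic} shows that (ii) implies (i). Assume (i), put $\varrho(c):=(\nm{p(c)}^2+c^2)^{1/2}$, and define
\[
F_c(u):=-u+\vartheta\Big(1+\frac{\nm u-\varrho(c)}{c}\Big)\,p(c).
\]
This family is smooth and is confined by the radius function $\max\{R,\varrho(c)+c\}$. For $\nm u\ge\varrho(c)$ we have $\ip{u}{F_c(u)}<0$. For $\nm u\le\varrho(c)$ we have $F_c(u)=p(c)-u$. Hence $\{p(c)\}$ is the only nonempty compact invariant set, and Theorem~\ref{thm:main} gives (ii). For the last assertion, take $R=0$ and $p(c)=e(c)u_0$ with a unit vector $u_0\in U$.
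\end{proof}

By Lemma~\ref{lem:basic}, the limit sets along any sequence $c_j\to0$ are continua that approach the minimum set. Within $U$, and up to any given accuracy, there is no other restriction.

\begin{corollary}\label{cor:continua}
Let $d\ge4$ and assume (B1)--(B4).
\begin{itemize}
\item[(a)] Let $R\ge0$, let $1>c_1>c_2>\cdots$ tend to $0$, and let $\delta_j>0$. Let $K_j\subset U$ be continua with $\max_{u\in K_j}\dist(u,\M_R)\to0$. There are an admissible $f$ with minimum set $\M_R$ and smooth closed curves $\Gamma_c$ such that $L(c)=\Gamma_c$ almost surely, for every $c\in(0,1]$ and every starting point, and $d_H(\Gamma_{c_j},K_j)\le\delta_j$ for all $j$.
\item[(b)] For one such $f$, with $R=1$, the Hausdorff accumulation points of $\Gamma_c$ as $c\to0$ are exactly the continua contained in $\M_1$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) We may assume $\delta_j\to0$. Put $r_j:=\max_{u\in K_j}\nm u+\delta_j+2c_j$, so that $\limsup r_j\le R$. The open $\delta_j$-neighborhood $O_j$ of $K_j$ in $U$ is connected. Both $O_j$ and the circle $c_j\mathbb S$ lie in the open ball of radius $r_j$.

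By an isotopy with compact support in that ball, shrink the circle and translate it into $O_j$. Choose a finite $\delta_j$-net of $K_j$ and equally many distinct points on the moved circle. By (R4), an isotopy supported in $O_j$ carries these points to the net. The resulting curve lies in $O_j$ and contains the net. So its Hausdorff distance from $K_j$ is at most $\delta_j$.

Choose disjoint compact intervals $I_j\subset(0,1)$ with $c_j$ in the interior of $I_j$. As $c$ crosses $I_j$, let $\Phi_c$ run smoothly through the combined isotopy and back, reaching its end at $c=c_j$ and being the identity near the endpoints of $I_j$. For all other $c$, let $\Phi_c$ be the identity. Apply Theorem~\ref{thm:curves} with $\varrho(c)=c$, taking $r(c)=\max\{R,2c,r_j\}$ on $I_j$ and $r(c)=\max\{R,2c\}$ elsewhere.

(b) The continua in $\M_1$ form a separable metric space under $d_H$. Let $\{K_j\}$ list a countable dense family, with each member repeated infinitely often. Apply (a) with $c_j=\delta_j=2^{-j}$. Every continuum in $\M_1$ is then an accumulation point. Conversely, a Hausdorff limit of continua is a continuum, and by Lemma~\ref{lem:basic} each accumulation point lies in $\M_1$.
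\end{proof}

\section{Examples}
Throughout this section the perturbations are Bernoulli and (B1) holds.

\subsection{Ex.1: the limiting error as a function of $c$}
The first experiment of \cite{RB} plots the final distance to the minimizer against $c$, for a quadratic objective. In exact arithmetic, $g_c$ does not depend on $c$ when $f$ is quadratic, so such objectives do not reveal the effect of the bias. For $d\ge3$, Corollary~\ref{cor:points} gives an admissible function, minimized only at the origin, with
\[
\lim_{n\to\infty}\nm{x_n}=\frac{\sin^2(1/c)}{\log(2/c)}\qquad\text{almost surely, for each }c\in(0,1].
\]
On this function, infinitely many values of $c$ lead to the exact minimizer. Between them, the error returns to $1/\log(2/c)$, although the bias is $O(c^2)$. Thus a successful trial with one value of $c$ does not certify smaller values.

\subsection{Ex.2: the same motion for every $c$}
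For $d\ge4$, take $R=1$, $r\equiv1$, $\varrho\equiv1/2$ and $\Phi_c$ equal to the identity in Theorem~\ref{thm:curves}. For every $c\in(0,1]$, almost surely, $f(x_n)\to\min f$ and the limit set is one and the same circle of diameter one.

More generally, let $F$ be any smooth field on $U$ with $\ip{u}{F(u)}<0$ for $\nm u\ge1/2$. Put
\[
F_c(u):=\vartheta(2\nm u)F(u)-\big(1-\vartheta(2\nm u)\big)u .
\]
The ball of radius $1/2$ is forward invariant and contains all compact invariant sets of $F_c$, and $F_c=F$ on it. By Theorem~\ref{thm:main}, there is an admissible objective on which SPSA-C almost surely tracks a positive multiple of $F$ for every $c\in(0,1]$. The Lorenz equations satisfy the hypothesis after a translation and a rescaling, so they occur in this way for $d=5$.

\section{Extensions and conclusions}
For SPSA-C on admissible convex functions, the conclusions of \cite{RB} have a converse on generic subspaces of codimension two. Under (B1)--(B3), every confined smooth family of fields is realized up to speed, and every smooth curve of limits that approaches the minimum set occurs. A general rate in $c$, or monotonicity in $c$, therefore needs further hypotheses. Remark~\ref{rem:flat} gives one that yields a rate.

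Theorem~\ref{thm:main} and Corollary~\ref{cor:points} use the randomness of the recursion only through Lemma~\ref{lem:basic}. The proof of that lemma is unchanged if we add martingale difference noise whose conditional second moment is $O(1+\nm{x_n}^2)$. It is also unchanged if $g_c$ is replaced by $h_c$. So these two results also hold with unbiased measurement noise of bounded variance. They hold for the Kiefer--Wolfowitz method \cite{KW} with constant spacing $c\sqrt d$ as well, since its estimate is $h_c$ for the uniform law on $\{\pm\sqrt d\,e_i\}$.

We have not determined whether Theorem~\ref{thm:codim} holds for $d=3$. Nor have we determined how large the speed $\lambda(c)$ can be for a given family $F_c$. The latter question governs how many iterations are needed before the prescribed behavior can be observed.

\end{document}
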